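\documentclass[10pt,a4paper,twocolumn]{article}
\usepackage[left=2.00cm, right=2.00cm, top=2.54cm, bottom=1.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Exp}{\mathbb{E}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\title{\LARGE \bf A Short Convergence Proof for the Three-qubit Bit-flip Code with Noise-assisted Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the noise-assisted feedback of Cardona, Sarlette and Rouchon for the three-qubit bit-flip code. As in their convergence theorem, all three syndromes are monitored, the conditional state is known and there are no disturbances. We give a short proof that the code space is exponentially stable in mean, using a Lyapunov function with one term per syndrome. The only nontrivial step is to evaluate a concave function at three points, and the rate comes out in closed form. We also show that the original inequality can fail at small times, because of a factor two in an It\^o correction. We prove it in two repaired forms: for all times with a rate at least equal to the corrected one, and with a rate above the printed one at the cost of a prefactor $\sqrt{3/2}$.
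\end{abstract}

\section{Introduction}

A quantum error-correcting code stores information in a subspace, and syndrome measurements reveal when the state has left it. When these measurements run continuously, returning to the code space becomes a problem of stochastic stabilization. Feedback schemes for this task go back to \cite{ADL}, see also \cite{Sarovar,Mabuchi}.

Convergence proofs for such loops are mainly of two kinds. The first kind shows that trajectories keep returning near the target and then analyzes them locally. This is the route of \cite{MvH}, for a feedback with hysteresis, and of \cite{LAM}, which obtains asymptotic exponential rates; \cite{review} is a recent survey. The second kind uses a global strict Lyapunov function and gives bounds at every finite time. Cardona, Sarlette and Rouchon have developed it for a qubit \cite{CSR18}, for the three-qubit bit-flip code \cite{CSR}, and for eigenstates of a nondegenerate observable \cite{CSR20}. In the last two works the controls are Brownian noises with adjustable gains. The proofs there expand the generator of a sum of square roots, change coordinates to remove a singularity at the target, and obtain a positive rate by compactness.

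In this paper we give a simpler proof of the main result of \cite{CSR}, its Theorem~3.1. Let $q_k$ be the probability that syndrome $k$ signals an error. Our Lyapunov function is $U=\sum_k\sqrt{q_k}$. The feedback gives each $q_k$ a nonpositive drift, and among the six noises acting on $q_k$ we need only the measurement of syndrome $k$ itself. The generator is thus bounded by a one-qubit computation, and concavity replaces the change of coordinates and the compactness argument. Unequal measurement strengths need no extra work. Several ingredients are borrowed. Each $\sqrt{q_k}$ is, up to a constant, the one-qubit function $\sqrt{1-\Tr(\rho\sigma_z)}$ of \cite{CSR18}. The division of the state space into two zones is that of \cite{CSR}, where syndrome coordinates also appear, in the reduced filter.

The inequality of \cite{CSR} cannot be proved exactly as printed, since it is false for some admissible parameters (Proposition~\ref{prop:false}). Its derivation uses $1/4$ instead of $1/8$ in It\^o's formula for the square root, and correcting this halves a constant in the rate. Theorem~\ref{thm:V} proves the corrected statement, with the original Lyapunov function, the original hypotheses and a better constant. It also shows that the printed rate holds with a prefactor $\sqrt{3/2}$, and without it for large times.

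Section~\ref{sec:model} recalls the model and derives the dynamics of the $q_k$. Section~\ref{sec:closed} contains the convergence proof. Section~\ref{sec:orig} expresses the result in terms of the Lyapunov function and rate of \cite{CSR}, and ends with the counterexample.

\begin{rem}[Stochastic calculus]
Let $y\ge0$ be an It\^o process with bounded coefficients, deterministic initial value, drift $\mu\le0$ and $(dy)^2=a\,dt$. Where $y>0$, the drift of $\sqrt y$ is
\begin{equation}\label{eq:ito}
\cA\sqrt y=\frac{\mu}{2\sqrt y}-\frac{a}{8y^{3/2}} .
\end{equation}
We set $\cA\sqrt y=0$ where $y=0$, and extend $\cA$ to sums by linearity. The usual Lyapunov criterion \cite{Khas} holds despite the singularity at $0$.

\begin{lem}\label{lem:lyap}
Let $\Phi=\sum_k\sqrt{y_k}$ for finitely many such processes. If $\cA\Phi\le-\lambda\Phi$ at all times, with $\lambda\ge0$ constant, then $\Exp[\Phi_t]\le\Phi_0e^{-\lambda t}$.
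\end{lem}
\begin{proof}
For $\delta>0$, It\^o's formula applies to $\Phi^\delta=\sum_k\sqrt{y_k+\delta}$ and gives
\[
e^{\lambda t}\Exp[\Phi^\delta_t]=\Phi^\delta_0+\Exp\int_0^te^{\lambda\tau}\big(\lambda\Phi^\delta_\tau+\cA\Phi^\delta_\tau\big)d\tau .
\]
Each $\cA\sqrt{y_k+\delta}$ is nonpositive and decreases, as $\delta\downarrow0$, to a limit at most $\cA\sqrt{y_k}$. Monotone convergence gives the claim.
\end{proof}
\end{rem}

\section{Syndrome dynamics of the three-qubit bit-flip code}\label{sec:model}

\subsection{Model}

The state $\rho$ is a density matrix on $(\mathbb{C}^2)^{\otimes3}$, and the indices $j,k,l$ run over $\{1,2,3\}$. We write $\av{A}=\Tr(A\rho)$ and, for commuting observables, $\cov(A,B)=\av{AB}-\av{A}\av{B}$. With $X_j,Z_j$ the Pauli operators of qubit $j$, the syndromes are $S_1=Z_2Z_3$, $S_2=Z_1Z_3$ and $S_3=Z_1Z_2$. Let $\Pi_\cC$ be the orthogonal projector onto the code space $\cC=\operatorname{span}(\ket{000},\ket{111})$, and put
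\begin{gather*}
\Pi_j=X_j\Pi_\cC X_j,\qquad p_j=\av{\Pi_j},\\
s=p_1+p_2+p_3=1-\av{\Pi_\cC}.
\end{gather*}
Without bit-flip disturbances, the controlled system of \cite{CSR} is
\begin{multline}\label{eq:sme}
d\rho=\sum_l\Big(\Gamma_l\cD_{S_l}(\rho)\,dt+\sqrt{\eta_l\Gamma_l}\,\cM_{S_l}(\rho)\,dW_l\Big)\\
+\sum_j\Big(\sigma_j^2\cD_{X_j}(\rho)\,dt-i\sigma_j[X_j,\rho]\,dB_j\Big),
\end{multline}
where, for a Hermitian $L$ with $L^2=I$,
\[
\cD_L(\rho)=L\rho L-\rho,\quad \cM_L(\rho)=L\rho+\rho L-2\av{L}\rho .
\]
The $W_l$ and $B_j$ are independent standard Brownian motions and the $\sigma_j$ are the feedback gains. The measurement strengths $\Gamma_l$ and efficiencies $\eta_l\le1$ are assumed positive throughout, and we set
\[
m=\min_l\eta_l\Gamma_l>0 .
\]

\subsection{Evolution of the syndromes}

Syndrome $k$ signals an error on the range of the projector $N_k=\frac12(I-S_k)=\sum_{j\ne k}\Pi_j$, that is, with probability
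\[
q_k=\av{N_k}=\sum_{j\neq k}p_j .
\]
The operator $N_k$ commutes with $X_k$ and with every $S_l=I-2N_l$, while $X_jN_kX_j=I-N_k$ for $j\ne k$. Taking the trace of \eqref{eq:sme} against $N_k$ therefore gives
\begin{multline}\label{eq:dq}
dq_k=-b_k\,dt-4\sum_l\sqrt{\eta_l\Gamma_l}\,\cov(N_k,N_l)\,dW_l\\
+\sum_j\sigma_j\av{i[X_j,N_k]}\,dB_j ,
\end{multline}
with $b_k=(2q_k-1)\sum_{j\ne k}\sigma_j^2$.

\section{Stabilization of the code space via noise-assisted feedback}\label{sec:closed}

\subsection{Feedback law}

Fix $c>0$ and thresholds $\frac12<\beta_j<\alpha_j<1$. The controller of \cite{CSR} sets
\begin{equation}\label{eq:law}
\sigma_j^2=\begin{cases}
\dfrac{6c\,\eta_j\Gamma_j}{2\alpha_j-1}&\text{if }p_j\ge\alpha_j,\\[2mm]
0&\text{if }p_j\le\beta_j,
\end{cases}
\end{equation}
and leaves $\sigma_j$ unchanged while $\beta_j<p_j<\alpha_j$. If $p_j$ starts in this band, either initial value is allowed.

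For constant gains, \eqref{eq:sme} is a diffusive stochastic master equation, so it has a unique global solution in the set of density matrices \cite{BG}. The closed loop is obtained by concatenating such solutions. Switching times cannot accumulate, because an It\^o process with bounded coefficients crosses $[\beta_j,\alpha_j]$ only finitely often in bounded time.

A gain $\sigma_j$ is nonzero only if $p_j>\frac12$, and $q_k\ge p_j$ for $k\neq j$. Hence
\begin{equation}\label{eq:b}
\begin{aligned}
&b_k\ge0&&\text{always},\\
&b_k\ge6cm&&\text{if $p_j\ge\alpha_j$ for some $j\ne k$}.
\end{aligned}
\end{equation}
This is all that the convergence proofs use about the controller.

\subsection{Exponential convergence in closed loop}

Our Lyapunov function is
\[
U(\rho)=\sqrt{q_1}+\sqrt{q_2}+\sqrt{q_3}.
\]
Since $q_k\le s$ and $\sum_kq_k=2s$, we have $2\sqrt s\le U\le\sqrt{6s}$. Thus $U$ measures the population outside $\cC$.

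\begin{thm}\label{thm:U}
Consider \eqref{eq:sme} with the feedback \eqref{eq:law}, and let
\[
\theta=\min\big(1-\max_j\alpha_j,\ \tfrac14\big),\qquad \lambda=2m\min(c,\theta^2).
\]
For every initial state and all $t\ge0$,
\[
\Exp[U(\rho_t)]\le U(\rho_0)\,e^{-\lambda t}.
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lyap} it suffices to show $\cA U\le-\lambda U$. Since $\cov(N_k,N_k)=q_k(1-q_k)$, the $dW_k$ term of \eqref{eq:dq} alone gives $(dq_k)^2\ge16m\,q_k^2(1-q_k)^2dt$. By \eqref{eq:ito} and $q_k\le1$,
\begin{equation}\label{eq:AU}
\cA U\le-\frac12\sum_kb_k-2m\sum_k(1-q_k)^2\sqrt{q_k}.
\end{equation}
(If $q_k=0$, then $b_k=0$ and index $k$ contributes to neither side.)

Suppose that $p_j\ge\alpha_j$ for some $j$. By \eqref{eq:b}, two of the $b_k$ are at least $6cm$. As $U\le3$, we get $\cA U\le-6cm\le-2cm\,U$.

Otherwise $p=(p_1,p_2,p_3)$ lies in the truncated simplex $P=\{p\in[0,1-\theta]^3: s\le1\}$. The tangent inequality $(1-q)^2\ge\theta^2+2\theta(1-q-\theta)$ gives
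\[
\sum_k(1-q_k)^2\sqrt{q_k}\ \ge\ \theta^2U+2\theta h,
\]
where
\[
h=\sum_k\Big((1-\theta)\sqrt{q_k}-q_k^{3/2}\Big)
\]
is a concave function of $p$. Up to permutation, $P$ has three vertices:
\[
\begin{array}{c|c|c}
p&q&h\\ \hline
(0,0,0)&(0,0,0)&0\\
(1{-}\theta,0,0)&(0,1{-}\theta,1{-}\theta)&0\\
(1{-}\theta,\theta,0)&(\theta,1{-}\theta,1)&\sqrt\theta\,(1{-}2\theta{-}\sqrt\theta)
\end{array}
\]
The last value is nonnegative because $\theta\le\frac14$. So $h\ge0$ on $P$, and \eqref{eq:AU} gives $\cA U\le-2m\theta^2U$.
\end{proof}

\section{On the original Lyapunov function and its rate}\label{sec:orig}

\subsection{The original statement}

Let $F_k=\sum_{l\ne k}N_l$, so that $F_1=2\Pi_1+\Pi_2+\Pi_3$, and let $f_k=\av{F_k}=s+p_k$. The Lyapunov function of \cite{CSR} is
\[
V=V_1+V_2+V_3,\qquad V_k=\sqrt{f_k}.
\]
Its rate involves the function defined for $s>0$ by
\[
g=G_1+G_2+G_3,\qquad G_k=\frac1{f_k^2}\sum_l\cov(F_k,N_l)^2 .
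\]
This is the $g$ of \cite{CSR}: for $k=1$ the three covariances are $(p_2+p_3)(1-f_1)$, $\,p_1+(p_1+p_3)(1-f_1)$ and $p_1+(p_1+p_2)(1-f_1)$.\footnote{Below equation (9) of \cite{CSR}, ``$f_j=1-s-sx_j$'' is a misprint for $1-f_j=1-s-sx_j$. Read literally, it would make the term of $g$ with the largest $x_j$ at least $2x_j^2/(1+x_j)^2\ge\frac18$. By Lemma~\ref{lem:g} the claimed rate could then only increase, so Proposition~\ref{prop:false} refutes that reading too.} In the variables $s$ and $x_j=p_j/s$, it extends continuously to
\[
K=\Big\{(s,x)\in[0,1]^4:\ \textstyle\sum_jx_j=1,\ sx_j\le\alpha_j\Big\}.
\]
Put
\[
g_*=\min_Kg,\qquad r(\kappa)=m\min(c,\kappa g_*).
\]
Theorem~3.1 of \cite{CSR} asserts that
\begin{equation}\label{eq:claim}
\Exp[V(\rho_t)]\le V(\rho_0)\,e^{-r(\kappa)t}
\end{equation}
for all $t\ge0$, with $\kappa=\kappa_0:=\frac4{3\sqrt2}\approx0.94$. With the coefficient $1/8$ of \eqref{eq:ito}, which is also the one used in \cite{CSR20}, the argument of \cite{CSR} yields $\kappa=\kappa_0/2\approx0.47$.

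The next lemma compares these rates with $\lambda$ and shows that they are positive.

\begin{lem}\label{lem:g}
With $\varepsilon=1-\max_j\alpha_j$, we have $\varepsilon^2/12\le g_*\le2\theta^2\le\frac18$.
\end{lem}
\begin{proof}
On $\cC^\perp$ we have $F_k=I+\Pi_k$ and $N_l=I-\Pi_l$. So for $s=1$,
\[
G_k=\Big(\frac{p_k}{1+p_k}\Big)^2|p-e_k|^2,
\]
with $(e_k)$ the standard basis of $\mathbb{R}^3$. At $p=(\frac13,\frac13,\frac13)$ this gives $g=\frac18$. If $\alpha_1$, say, is the largest threshold, the point $p=(1-\varepsilon,\frac\varepsilon2,\frac\varepsilon2)$ gives $g\le(\frac38+\frac12+\frac12)\varepsilon^2$. Hence $g_*\le\min(\frac18,2\varepsilon^2)=2\theta^2$.

For the lower bound, take a point of $K$ with $s>0$ and let $p_1$, say, be the largest $p_j$. Then $f_1\le4p_1$ and $2-f_1\ge\varepsilon$. Since $N_2+N_3-N_1=2\Pi_1$,
\[
\cov(F_1,N_2+N_3-N_1)=2p_1(2-f_1)\ge\varepsilon f_1/2 ,
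\]
and Cauchy--Schwarz gives $3G_1\ge\varepsilon^2/4$.
\end{proof}

\subsection{Convergence at the printed and corrected rates}

\begin{thm}\label{thm:V}
Consider \eqref{eq:sme} with the feedback \eqref{eq:law} and any initial state.
\begin{itemize}
\item[(i)] We have $\lambda>r(\kappa_0)$ and, for all $t\ge0$,
\[
\Exp[V(\rho_t)]\le\sqrt{3/2}\;V(\rho_0)\,e^{-\lambda t}.
\]
In particular, \eqref{eq:claim} holds with $\kappa=\kappa_0$ once $(\lambda-r(\kappa_0))\,t\ge\frac12\ln\frac32$.
\item[(ii)] Inequality \eqref{eq:claim} holds for all $t\ge0$ with $\kappa=1/\sqrt3\approx0.58$, hence also with $\kappa=\kappa_0/2$.
\end{itemize}
\end{thm}

\begin{proof}
Since $\sum_kf_k=4s$, we have $V\le2\sqrt{3s}$.

(i) Together with $U\ge2\sqrt s$, this gives $V\le\sqrt3\,U$. Summing $V_1=\sqrt{q_2+q_3}\ge(\sqrt{q_2}+\sqrt{q_3})/\sqrt2$ and its two analogues gives $V\ge\sqrt2\,U$. The bound now follows from Theorem~\ref{thm:U}, and $\lambda>r(\kappa_0)$ follows from $g_*\le2\theta^2$ and $\kappa_0<1$.

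(ii) This is the argument of \cite{CSR}, shortened by \eqref{eq:b}. As $f_k=\sum_{l\neq k}q_l\le2$, equations \eqref{eq:dq} and \eqref{eq:ito} give, for $s>0$,
\begin{equation}\label{eq:AV}
\cA V_k\le-\Big(\frac14\sum_{l\ne k}b_l+2m\,G_k\Big)V_k .
\end{equation}
If $p_j\ge\alpha_j$ for some $j$, each sum $\sum_{l\ne k}b_l$ is at least $6cm$, so $\cA V\le-\frac32cm\,V$. Otherwise $g\ge g_*$, and $V_k\ge\sqrt s\ge V/(2\sqrt3)$ gives $\cA V\le-mg_*V/\sqrt3$. For $s=0$ we have $\cA V=V=0$. Lemma~\ref{lem:lyap} concludes.
\end{proof}

\subsection{Failure of the printed inequality}

The following is not used in the proofs above. It shows that either a prefactor or a smaller $\kappa$ is unavoidable.

\begin{prop}\label{prop:false}
Let $\eta_l\Gamma_l=m$ for all $l$, let $c\ge\frac18$, and fix any $\alpha_j\in(\frac12,1)$. There is a state $\rho_0$ with all $p_j<\alpha_j$ such that, if the gains start at $0$, inequality \eqref{eq:claim} with $\kappa=\kappa_0$ fails for all small $t>0$. The gains must start at $0$ when the $\beta_j$ are close enough to the $\alpha_j$.
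\end{prop}

\begin{proof}
By Lemma~\ref{lem:g}, $0<g_*\le c$, so $r(\kappa_0)>0.94\,mg_*$. By continuity, we can choose $\rho_0$ with $s>0$, all $p_j<\alpha_j$ and $g(\rho_0)\le1.1\,g_*$. If $\beta_j\ge p_j(\rho_0)$ for all $j$, the law \eqref{eq:law} forces zero initial gains.

With zero gains and equal $\eta_l\Gamma_l$, \eqref{eq:AV} is an equality. From $s\le f_l\le2s$ we get $V_k\le V/(1+\sqrt2)$. Therefore, at $\rho_0$,
\[
\cA V\ge-\frac{2.2}{1+\sqrt2}\,mg_*V>-0.92\,mg_*V .
\]
Let $\chi(s)\in[0,1]$ be smooth, equal to $0$ near $s=0$ and to $1$ near $s(\rho_0)$. Then $\chi V$ is smooth and at most $V$. Its drift is bounded, and tends almost surely to $\cA V(\rho_0)$ as $t\downarrow0$, because the gains stay at $0$ for a positive time. By It\^o's formula and dominated convergence,
\[
\Exp[V(\rho_t)]\ge V(\rho_0)\big(1-0.92\,mg_*t\big)+o(t),
\]
which exceeds $V(\rho_0)e^{-r(\kappa_0)t}$ for small $t>0$.
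\end{proof}

\section{Conclusion}

Treating the syndromes one at a time reduces the stability of the scheme of \cite{CSR} to a sign condition on three drifts and to three values of a concave function. The resulting rate is explicit and exceeds the one originally announced. Since the convergence proofs use the controller only through \eqref{eq:b}, they also cover smooth gains satisfying \eqref{eq:b}, an extension anticipated in \cite{CSR}. We do not claim that the rate is optimal. Like the original theorem, our results concern convergence to the code space without disturbances, and they do not quantify how well the logical information is preserved.

\end{document}
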